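# Constrained High Dimensional Inference up to Statistical Dimension $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Gupta and Kolar showed that decorrelated Wald, likelihood ratio and score statistics for a cone constraint have a chi-bar-squared null limit. Their theorem needs a fixed number $d$ of tested parameters and a sparsity level with $s^6\log^2p=o(n)$. We extend it to diverging $d$, including $d\gg n$. For a cone with $N$ generators and statistical dimension $\delta$, the role of $d$ is played by $D=\dim M+\delta\log(eN/\delta)$, where $M$ is the null subspace. In regular exponential families and generalized linear models, the only growth condition is $D+s\log p=o(\sqrt n)$. The order $\sqrt n$ is sharp: all three tests can fail for the nonnegativity constraint when $D\asymp\sqrt n$. We also give valid data-driven critical values and a local power guarantee. The main tool is a central limit theorem for projections of sums of sub-exponential vectors onto polyhedral cones, whose error does not involve the ambient dimension.

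## 1 Introduction

Sign and order constraints usually concern many parameters at once. All transmission rates in a diffusion network are nonnegative, and a monotone effect orders a whole vector of coefficients. A theory for a fixed number of constrained coordinates does not say whether such hypotheses can be tested jointly.

Let $\beta=(\alpha,\theta)\in\mathbb R^d\times\mathbb R^{p-d}$, where $\theta$ is a nuisance parameter. Given a closed convex cone $C\subset\mathbb R^d$ and a linear space $M\subsetneq C$, we test
$$H_0:\alpha^*\in M\qquad\text{versus}\qquad H_A:\alpha^*\in C\setminus M .$$
Yu, Gupta and Kolar [23] obtained the chi-bar-squared null limit of three decorrelated statistics for fixed $d$ and $s^6\log^2p=o(n)$. We improve their theorem in three ways.

- **Dimension.** The number $d$ may diverge, and for polyhedral cones it is replaced by the effective dimension $D$. A monotonicity constraint may involve $d=\exp\{o(n^{1/4})\}$ coefficients. For arbitrary cones, $d=o(\sqrt n)$ is allowed.
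- **Sparsity.** In standard models, $D+s\log p=o(\sqrt n)$ suffices. Under the general assumptions of [23], $s^6$ improves to $s^5$.
- **Sharpness.** The conclusion can fail for all three statistics when $D\asymp\sqrt n$.

### 1.1 Related Work

**High-dimensional inference without constraint.** Decorrelation is due to Ning and Liu [17] and Fang, Ning and Liu [6]. For fixed $d$, [17] reaches $s\log p=o(\sqrt n)$ in linear and generalized linear models. This is the boundary for root-$n$ inference on one regression coefficient when the design covariance is unknown [3]. Shi et al. [21] test a slowly growing number of linear equalities. For a point null against an unrestricted alternative in exponential families, Portnoy [18] proved Wilks' theorem when $d=o(n^{2/3})$.

**Constrained inference.** The fixed-dimensional theory goes back to Chernoff [4]; see Shapiro [20]. Fry [7] recently obtained uniformly valid tests for a low-dimensional constrained parameter with a high-dimensional nuisance. Cones of growing dimension are well understood for an exactly Gaussian observation with known covariance [1, 8, 9, 13, 22].

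**Gaussian approximation.** The Wasserstein bound of Bonis [2] handles a normalized sum when $d=o(\sqrt n)$, and we use it for general cones. The sharp bounds for maxima of $m$ linear forms [5, 10] have order $n^{-1/2}\log m$ times the Gaussian width. A discretized cone has width of order $\sqrt\delta$ and $\log m\gtrsim\delta$, so those bounds would require at least $\delta^3=o(n)$.

Our proof uses Lindeberg's method and the log-concavity of Gaussian probabilities of convex cells. Log-concavity is also exploited for rectangles in [10, 12], and (14) below is analogous to identity (2.2) of He and Cheng [10]. The link between face dimension and the derivative of a projection is from [14]. Lemma 7(b) is a conic analogue of Maurey's sparsification lemma.

### 1.2 Organization of the Paper

Section 2 defines the tests. Section 3 contains the assumptions, the main theorem, its consequences, the lower bound and the proof. Section 4 concludes. The central limit theorem is proved in the supplementary material.

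## 2 Algorithm

We have $n$ i.i.d. observations with negative log-likelihoods $\ell_i$. Put $\ell=n^{-1}\sum_i\ell_i$ and $H^*=\mathbb E\nabla^2\ell(\beta^*)$. The model, $p\ge2$ and $s\ge1$ may depend on $n$, and $d=p$ is allowed. We treat two cases together.

- **(P)** $C=M+\operatorname{cone}(a_1,\dots,a_N)$. Set $\bar C=C$.
- **(G)** $C$ is any closed convex cone. Set $\bar C=\mathbb R^d$.

The standard constraint $C=\{R\alpha\ge0\}$, $M=\{R\alpha=0\}$, with $N$ linearly independent rows, falls under (P).

Let $\mathcal A$ consist of the vectors in the Euclidean unit ball of $\mathbb R^p$ that are either $s$-sparse or of the form $\pm(u,0)$ with $u\in\bar C$. Let $\|\cdot\|$ be the norm with unit ball $\operatorname{conv}\mathcal A$, and put
$$\|g\|_*=\sup_{v\in\mathcal A}v^\top g,\qquad \|B\|_{**}=\sup_{v,v'\in\mathcal A}v^\top Bv'.$$
Subvectors and submatrices are padded with zeros. Splitting the sorted coordinates into blocks of size $s$ gives
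$$\|v\|_2\le\|v\|\le\|v\|_2+\|v\|_1/\sqrt s. \tag{1}$$

**Algorithm 1.**

*Step 1.*

1.1. Compute an initial estimator $\hat\beta=(\hat\alpha,\hat\theta)$, and set $\hat H=\nabla^2\ell(\hat\beta)$.

1.2. Let $\hat W$ minimize $\|\hat H_{\theta\alpha}-\hat H_{\theta\theta}W\|_{**}$ over matrices with at most $s$ nonzero rows. Define $\hat Vu=(u,-\hat Wu)$.

1.3. Let $\hat J$ be the symmetric part of $\hat H_{\alpha\alpha}-\hat W^\top\hat H_{\theta\alpha}$. Define
$$\hat U(b)=\hat V^\top\nabla\ell(b,\hat\theta),\qquad \ell_{\rm de}(b)=\ell\big(\hat\beta+\hat V(b-\hat\alpha)\big),$$
$$Q(b)=\hat U(\hat\alpha)^\top(b-\hat\alpha)+\tfrac12(b-\hat\alpha)^\top\hat J(b-\hat\alpha).$$

*Step 2.* Write $\mathcal T(q)=2n(\inf_Mq-\inf_Cq)$.

2.1. The Wald statistic is $T_w=\mathcal T(Q)$.

2.2. The likelihood ratio statistic is $T_L=\mathcal T(\ell_{\rm de})$.

2.3. With $b_M,b_C$ minimizing $\ell_{\rm de}$ over $M$ and $C$, the score statistic is
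$$T_s=n\sup_{u\in\bar C}\big\{2u^\top\big(\hat U(b_C)-\hat U(b_M)\big)-u^\top\hat Ju\big\}.$$

2.4. For independent uniform signs $e_i$, let $U^e=n^{-1}\sum_ie_i\hat V^\top\nabla\ell_i(\hat\beta)$ and $T^e=\mathcal T\big(b\mapsto b^\top U^e+\frac12b^\top\hat Jb\big)$. Reject when the chosen statistic exceeds $\hat c_\gamma$, the $(1-\gamma)$-quantile of $T^e$ given the data.

**Remark 1.** In case (G) with $\hat J\succ0$, Steps 2.1–2.3 are the formulas of [23], with the estimated information symmetrized and the factor $n$ written out. The forms above avoid matrix inversion, which matters when $d>n$.

**Remark 2.** Step 1.2 is a combinatorial search. It is absent when $d=p$. It can be replaced by the Dantzig selector of [23], possibly under a stronger growth condition; see Remark 3.

## 3 Theoretical result

We write $\lesssim$ for inequality up to a constant that depends only on the constants in the assumptions. The norms $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ are the usual Orlicz norms.

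### 3.1 Assumptions

**Sparsity Condition.** The equation $H^*_{\theta\theta}W^*=H^*_{\theta\alpha}$ has a solution with at most $s$ nonzero rows.

**Sparse Eigenvalue Condition.** $\|H^*_{\alpha\alpha}\|_{\rm op}\lesssim1$, and $v^\top H^*v\gtrsim\|v\|_2^2$ whenever the nuisance part of $v$ is $2s$-sparse.

Let $Vu=(u,-W^*u)$, and let $J=V^\top H^*V\preceq H^*_{\alpha\alpha}$ be the partial information. The two conditions give
$$V^\top H^*=(J,0),\qquad u^\top Ju\asymp\|Vu\|_2^2\asymp\|u\|_2^2,\qquad \|Vu\|\lesssim\|u\|. \tag{2}$$

Let $K=J^{1/2}\{u\in C:u^\top Jm=0\text{ for all }m\in M\}$, and let $\Pi$ be the Euclidean projection onto $K$. With $Z\sim N(0,I_d)$, put
$$f(x)=\|\Pi x\|_2=\sup_{u\in K,\ \|u\|_2\le1}u^\top x,\qquad F=f^2,\qquad \delta=\mathbb EF(Z)\ge\tfrac12 .$$
The law of $F(Z)$ is the chi-bar-squared law of [23], a mixture of $\chi^2_0,\dots,\chi^2_d$ [13, 20]. Its mean $\delta$ is the statistical dimension of $K$. Let $c_\gamma$ be its $(1-\gamma)$-quantile, and define
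$$D=\begin{cases}\dim M+\delta\log(eN/\delta)&\text{in case (P)},\\ d&\text{in case (G)},\end{cases}\qquad r=\sqrt{\frac{D+s\log p}{n}} .$$

**Score Condition.** $\nabla\ell_1(\beta^*)$ has mean zero and covariance $H^*$, and $\|\nabla\ell(\beta^*)\|_\infty=O_P(\sqrt{\log p/n})$. The isotropic vectors $X_i=-J^{-1/2}V^\top\nabla\ell_i(\beta^*)$ satisfy, uniformly over unit vectors $u$,
$$\|u^\top X_1\|_{\psi_1}\lesssim1\quad\text{in case (P)},\qquad d^2\,\mathbb E(u^\top X_1)^4=o(n)\quad\text{in case (G)}.$$

**Estimation Accuracy Condition.** $\|\hat\beta-\beta^*\|=O_P(r)$.

**Smooth Hessian Condition.** The function $\ell$ is convex, and there is a sequence $\eta\ge r$ with the following property. For every fixed $A$ and large $n$, the $\ell_i$ are $C^2$ on $\{\|\beta-\beta^*\|\le Ar\}$, and
$$\sup_{\|\beta-\beta^*\|\le Ar}\|\nabla^2\ell(\beta)-H^*\|_{**}=O_P(\eta).$$

Convexity serves to control the global infima in Step 2.

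We treat the null and local alternatives together. Let $\alpha^*\in C$, let $\alpha_0$ be its $J$-orthogonal projection onto $M$, and put $\mu=\sqrt nJ^{1/2}(\alpha^*-\alpha_0)$. We assume throughout that $\|\mu\|_2\lesssim\sqrt\delta$. The null hypothesis is $\mu=0$.

### 3.2 Main theorem

The growth condition is
$$\sqrt n\,r\eta\to0. \tag{3}$$
It implies $\eta\to0$ and $D=o(\sqrt n)$. When $\eta=r$, it reads $D+s\log p=o(\sqrt n)$.

Two results precede the theorem. Let $S=n^{-1/2}\sum_iX_i$, and let $d_L$ be the Lévy distance between the laws of two real random variables.

**Proposition 1.** *Let $K\ne\{0\}$ be any convex cone generated by $N$ vectors, with statistical dimension $\delta$. Let $X_1,\dots,X_n$, $n\ge3$, be i.i.d., centered and isotropic, with $\|u^\top X_1\|_{\psi_1}\le\kappa$ for all unit $u$. If $\|\mu\|_2\le A\sqrt\delta$, then*
$$d_L\Big(\frac{F(\mu+S)}{\sqrt\delta},\frac{F(\mu+Z)}{\sqrt\delta}\Big)\le c(\kappa,A)\Big(\frac{\delta\log(eN/\delta)+\log n}{\sqrt n}\Big)^{1/4}.$$

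The proof is in the supplementary material. In case (G) we use [2, Theorem 1] instead. For i.i.d. centered isotropic vectors, it states that
$$\mathcal W_2(S,Z)\lesssim n^{-1/2}d^{1/4}\big\|\mathbb E[X_1X_1^\top\|X_1\|_2^2]\big\|_{\rm F}^{1/2}.$$
The right side is at most $d\{\sup_u\mathbb E(u^\top X_1)^4/n\}^{1/2}=o(1)$. The function $f$ is 1-Lipschitz and $f(\mu+Z)=O_P(\sqrt\delta)$. So in both cases, under (3),
$$d_L\big(F(\mu+S)/\sqrt\delta,\ F(\mu+Z)/\sqrt\delta\big)\to0. \tag{4}$$

Write $O_*(x)$ for a vector whose norm $\|\cdot\|_*$ is $O_P(x)$. Put $\alpha^\circ=\alpha^*+J^{-1/2}S/\sqrt n$.

**Lemma 2.** *Under the conditions of Section 3.1 and (3), we have $\nabla\ell(\beta^*)=O_*(r)$, $\|\hat J-J\|_{**}=O_P(\eta)$, and*
$$\sup_{\|u\|\le1}\Big\{\|(\hat W-W^*)u\|+\|H^*_{\theta\theta}(\hat W-W^*)u\|_*\Big\}=O_P(\eta). \tag{5}$$
*For every fixed $A$, uniformly over $\|b-\alpha^*\|\le Ar$, each of $\hat U(b)$, $\nabla\ell_{\rm de}(b)$ and $\nabla Q(b)$ equals $J(b-\alpha^\circ)+O_*(r\eta)$.*

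*Proof.* For $s$-sparse $v\in\mathcal A$, $|v^\top\nabla\ell(\beta^*)|\le\sqrt s\|\nabla\ell(\beta^*)\|_\infty=O_P(r)$. For the other elements of $\mathcal A$, write $(u,0)=Vu+(0,W^*u)$. The second term is $s$-sparse with bounded length. The first contributes $|u^\top J^{1/2}S|/\sqrt n$.

In case (G), $\|S\|_2=O_P(\sqrt d)$. In case (P), $|u^\top J^{1/2}S|\lesssim\|P_0S\|_2+f(S)+f(-S)$, where $P_0$ projects onto $J^{1/2}M$. This is $O_P(\sqrt D)$ by (4) applied to $\pm X_i$ with $\mu=0$. Thus $\nabla\ell(\beta^*)=O_*(r)$.

Next, $\|\hat H-H^*\|_{**}=O_P(\eta)$. The matrix $\hat H_{\theta\alpha}-\hat H_{\theta\theta}W^*$ is the nuisance block of $(\hat H-H^*)V$. So the objective in Step 1.2 is $O_P(\eta)$ at $W^*$, and hence at $\hat W$. For $\|u\|\le1$, the vector $w=(\hat W-W^*)u$ therefore satisfies $\hat H_{\theta\theta}w=O_*(\eta)$. It is $2s$-sparse, so
$$\|w\|^2\lesssim\|w\|_2^2\lesssim w^\top H^*_{\theta\theta}w\le O_P(\eta)\big(\|w\|+\|w\|^2\big). \tag{6}$$
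This gives $\|w\|=O_P(\eta)$ uniformly in $u$, and then (5). Since $H^*_{\alpha\theta}=W^{*\top}H^*_{\theta\theta}$, it follows that
$$\|(\hat V-V)u\|+\|H^*(\hat V-V)u\|_*\le O_P(\eta)\|u\|. \tag{7}$$
The matrices $\hat J$ and $J$ are the symmetrized first blocks of $\hat V^\top\hat H$ and $V^\top H^*$, so $\|\hat J-J\|_{**}=O_P(\eta)$.

Finally, let $\beta$ have first block $b$ and satisfy $\|\beta-\beta^*\|=O_P(r)$. Integrating the Hessian gives
$$\nabla\ell(\beta)=\nabla\ell(\beta^*)+H^*(\beta-\beta^*)+O_*(r\eta).$$
By (7) and (2), $\hat V^\top\nabla\ell(\beta)=J(b-\alpha^\circ)+O_*(r\eta)$. Apply this to $\beta=(b,\hat\theta)$ and to $\beta=\hat\beta+\hat V(b-\hat\alpha)$. For $Q$, use $\nabla Q(b)=\hat U(\hat\alpha)+\hat J(b-\hat\alpha)$. ∎

**Theorem 3.** *Assume the conditions of Section 3.1 and (3). Let $T$ be any of $T_w,T_L,T_s$, and fix $\gamma\in(0,\frac12)$.*

*(a) Under $H_0$, for every $t_0>0$,*
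$$\sup_{t\ge t_0}\big|\mathbb P(T>t)-\mathbb P(F(Z)>t)\big|\to0,\qquad\text{and}\qquad\mathbb P(T>\hat c_\gamma)\to\gamma .$$

*(b) Under $H_0$ and under local alternatives, $\sqrt T=f(\mu+S)+o_P(1)$ and*
$$d_L\big(T/\sqrt\delta,\ F(\mu+Z)/\sqrt\delta\big)\to0 .$$
*Moreover, $\mathbb P(T>\hat c_\gamma)\ge\mathbb P(F(\mu+Z)>c_{\gamma'})-o(1)$ for every fixed $\gamma'\in(0,\gamma)$.*

The proof is in Section 3.5. The restriction $t\ge t_0$ avoids the atom of $F(Z)$ at zero. The last bound compares the power with that of the likelihood ratio test in the Gaussian model with known $J$.

**Remark 3.** Step 1.2 is used only through (5). Consider instead the column-wise Dantzig selector of [23], with a level $\lambda'$ at which the columns of $W^*$ are feasible with probability tending to one. Let $\mathcal S$ index the nonzero rows of $W^*$. Each column error $w$ satisfies $\|w_{\mathcal S^c}\|_1\le\|w_{\mathcal S}\|_1$ and $\|\hat H_{\theta\theta}w\|_*\le2\sqrt s\lambda'$, so $\|w\|\le3\|w\|_2$ by (1).

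Suppose the eigenvalue bound for $H^*$ also holds for such $w$. Then the argument of (6), together with $\|u\|_1\le\sqrt d\|u\|$, proves (5) for any admissible $\eta\ge\sqrt{ds}\,\lambda'$.

### 3.3 Sample complexity

We verify the conditions for two classes of models.

- **Exponential families.** Here $\ell_i(\beta)=\Psi(\beta)-\beta^\top y_i$, and $\|\nabla^2\Psi\|_{\rm op}\lesssim1$ on a Euclidean ball of fixed radius around $\beta^*$.
- **Canonical generalized linear models.** Here $\ell_i(\beta)=\Psi(x_i^\top\beta)-y_ix_i^\top\beta$, the function $\Psi''$ is bounded and Lipschitz on $\mathbb R$, and $\|v^\top x_1\|_{\psi_2}\lesssim\|v\|_2$. Linear and logistic regression are included.

**Corollary 4.** *In either model, let $p\to\infty$, $\lambda_{\min}(H^*)\gtrsim1$ and $\|\theta^*\|_0\le s$, and assume the Sparsity Condition. Let $\hat\beta$ minimize $\ell(\beta)+\lambda\|\theta\|_1$ subject to $\alpha\in C$, where $\lambda=2c_*r/\sqrt s$ and $c_*$ is a large constant. Then the conclusions of Theorem 3 hold whenever*
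$$D+s\log p=o(\sqrt n).$$

*Proof.* In the exponential family, centered unit linear forms of $y_1$ have bounded $\psi_1$ norm under every $\beta$ in the ball of half the radius. Their third moments are the third derivatives of $\Psi$, so $\nabla^2\Psi$ is Lipschitz there in operator norm. In the regression model, $y_1-\Psi'(x_1^\top\beta^*)$ is conditionally sub-Gaussian. In both models, $\|v^\top\nabla\ell_1(\beta^*)\|_{\psi_1}\lesssim\|v\|_2$ and $\|H^*\|_{\rm op}\lesssim1$. The Eigenvalue and Score Conditions follow, the latter with Bernstein's inequality.

By Lemma 7(b) below and standard nets of subspaces, $\mathcal A$ lies in a constant multiple of $\operatorname{conv}\mathcal N'$, for a set $\mathcal N'$ of unit vectors with $\log|\mathcal N'|\lesssim nr^2$. Bernstein's inequality and a union bound give, with probability tending to one,
$$\|\nabla\ell(\beta^*)\|_*+\|\nabla^2\ell(\beta^*)-H^*\|_{**}\lesssim r .$$
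In the regression model, Hölder's inequality gives
$$\|\nabla^2\ell(\beta)-\nabla^2\ell(\beta^*)\|_{**}\lesssim\|\beta-\beta^*\|\max_{v\in\mathcal N'}\frac1n\sum_i|x_i^\top v|^3 .$$
Each $|x_i^\top v|$ is stochastically dominated by a multiple of $1+|N(0,1)|$. Gaussian concentration for the $\ell_3$ norm thus bounds the maximum by $O_P\{(n^{1/3}+\sqrt nr)^3/n\}=O_P(1)$. So the Smooth Hessian Condition holds with $\eta=r$ in both models.

For $\hat\beta$ we follow [16]. Let $\beta_0=(\alpha_0,\theta^*)$. Since $\|\beta_0-\beta^*\|\lesssim r$, we have $\|\nabla\ell(\beta_0)\|_*\le c_*r$ with probability tending to one. Let $\beta_0+\Delta$ be feasible, with objective at most that of $\beta_0$. Then $\Delta_\alpha\in C$, so $\|\Delta\|\le2\|\Delta\|_2+\|\Delta_\theta\|_1/\sqrt s$. Convexity gives
$$\lambda\big(\|\Delta_\theta\|_1-2\sqrt s\|\Delta\|_2\big)\le c_*r\|\Delta\| .$$
Together these imply $\|\Delta\|\le8\|\Delta\|_2$.

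If also $\|\Delta\|_2=Ar$, the objective exceeds its value at $\beta_0$ by at least $\frac14\lambda_{\min}(H^*)A^2r^2-10c_*Ar^2$. This is positive for large $A$, a contradiction. The sublevel set is convex, so $\|\hat\beta-\beta_0\|\le8Ar$. ∎

**Remark 4.** By (2), $K$ is the image of $C\cap M^\perp$ under a linear map that is well conditioned on $M^\perp$. Hence $\delta$ is comparable to the Euclidean statistical dimension of $C\cap M^\perp$. For the orthant, $D\asymp d$. For the monotone cone, $N=d-1$ and $\delta\asymp\log d$ [1], so $D\asymp\log^2d$. The vector $\alpha^*$ need not be sparse.

We next return to the setting of [23]. Its conditions are:

- sparse $\beta^*$ and sparse columns of $W^*$, and a sparse eigenvalue bound;
- a centered score, with bounded entries of $\nabla\ell_i(\beta^*)$ and $\nabla^2\ell_i(\beta^*)$;
- $\ell_1$ and $\ell_2$ errors of $\hat\beta$ of orders $s\sqrt{\log p/n}$ and $\sqrt{s\log p/n}$;
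- the entrywise bound $\|\nabla^2\ell(\beta)-\nabla^2\ell(\beta')\|_\infty\lesssim\|\beta-\beta'\|_1$.

Its proofs also use the information identity, which we keep.

**Corollary 5.** *Under these conditions, with $d$ fixed and $\ell$ convex, the conclusions of Theorem 3 hold if $s^5\log^2p=o(n)$. Under the additional eigenvalue bound of Remark 3, they also hold for the Dantzig selector with $s^{3/2}\sqrt{\log p/n}\ll\lambda'\ll1/(s\sqrt{\log p})$.*

*Proof.* Use case (G), with $ds$ in place of $s$. By (2), $\|Vu\|_1\lesssim\sqrt s\|u\|_2$. Thus $|u^\top X_1|\lesssim\sqrt s$ and $\mathbb E(u^\top X_1)^4\lesssim s$ for unit $u$. Estimation accuracy follows from (1).

Hoeffding's inequality gives the bound on $\|\nabla\ell(\beta^*)\|_\infty$. Since $\|v\|_1\lesssim\sqrt s\|v\|$, it also gives $\|\nabla^2\ell(\beta)-H^*\|_\infty=O_P(s\sqrt{\log p/n})$ uniformly on $\|\beta-\beta^*\|\le Ar$. So we can take $\eta\asymp s^2\sqrt{\log p/n}$, and (3) holds.

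For the Dantzig selector, $\|(\hat H-H^*)V\|_\infty=O_P(s^{3/2}\sqrt{\log p/n})$ gives feasibility. Remark 3 applies with $\eta\asymp\sqrt s\lambda'$, which satisfies (3). ∎

### 3.4 Sharpness

**Proposition 6.** *Let $p=d\le n$, $C=\mathbb R^d_+$, $M=\{0\}$ and $\liminf d/\sqrt n>0$. There is a model satisfying the conditions of Section 3.1 in case (P), with $\eta=r\asymp\sqrt{d/n}$, in which $T_w=T_L=T_s$ and, under $H_0$,*
$$\liminf\mathbb P(T_L>c_\gamma)>\gamma .$$
*If $d/\sqrt n\to\infty$, this probability tends to one.*

*Proof.* Let $\iota=d^{-1/2}(1,\dots,1)^\top$ and $P=I-\iota\iota^\top$, and fix a small $\epsilon>0$. One observation is $(Y,Y',Y'')$, where $Y\sim N(\alpha,I)$ and $g=\operatorname{sign}(Y)$. Given $Y$, the other two components are independent, with
$$Y'\sim N\big((\iota-\epsilon g)^\top\alpha,\,1\big),\qquad Y''\sim N(P\alpha,I).$$
Let $\alpha^*=0$, $h=2+\epsilon^2$ and $\hat\Sigma=n^{-1}\sum_ig_ig_i^\top$. The loss is quadratic with Hessian $\hat H\succeq I$, and
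$$H^*=hI,\qquad B:=\hat H-hI=-\epsilon(\iota\bar g^\top+\bar g\iota^\top)+\epsilon^2(\hat\Sigma-I).$$

The $g_i$ have independent Rademacher coordinates. So $\|\bar g\|_2+\|\hat\Sigma-I\|_{\rm op}\le c\sqrt{d/n}$ with probability tending to one, for an absolute $c$. Linear forms of the score are uniformly sub-exponential. Hence all conditions hold with $s=1$ and the least squares estimator. Since $\ell$ is quadratic, the three statistics equal
$$T=\max_{a\ge0}\{2a^\top S_1-a^\top\hat Ha\},\qquad S_1=-\sqrt n\nabla\ell(0).$$

Conditioning on the $Y_i$, we may write $S_1=\sqrt n\bar Y+(\hat H-I)^{1/2}Z$ with $Z$ independent of them. Put $S_0=\sqrt n\bar Y+\sqrt{h-1}\,Z\sim N(0,hI)$. Diagonalizing $\hat H$ gives
$$\|S_1-S_0\|_2\le\|BZ\|_2\le O_P(\sqrt{d/n})+2c\epsilon^2d/\sqrt n$$
with probability tending to one. Choosing $a=(S_0)_+/h$ yields
$$T\ge\frac{\|(S_0)_+\|_2^2}{h}+2\epsilon(\iota^\top a)(\bar g^\top a)-\epsilon^2\|\hat\Sigma-I\|_{\rm op}\|a\|_2^2-2\|BZ\|_2\|a\|_2 .$$

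The $d$ coordinate pairs of $(\sqrt n\bar g,S_0)$ are i.i.d. with bounded fourth moments. Each converges to a Gaussian pair with covariance $\sqrt{2/\pi}$. The law of large numbers and Gaussian integration by parts give
$$\frac{\iota^\top a}{\sqrt d}\xrightarrow{P}\frac1{\sqrt{2\pi h}},\qquad\frac{\sqrt n\,\bar g^\top a}{d}\xrightarrow{P}\frac1{h\sqrt{2\pi}},\qquad\frac{\|a\|_2^2}{d}\xrightarrow{P}\frac1{2h}.$$
The term linear in $\epsilon$ therefore dominates for small $\epsilon$. For some $c'>0$, with probability tending to one,
$$T\ge\|(S_0)_+\|_2^2/h+c'd^{3/2}/\sqrt n .$$
The first term has exactly the chi-bar-squared law, which is asymptotically normal with variance $5d/4$. The shift is of order $d/\sqrt n$ standard deviations, and both claims follow. ∎

**Remark 5.** Some dependence on $N$ is also necessary. Let $K$ be generated by $\mathsf e_0+\mathsf e_j/\sqrt{\log N}$, $1\le j\le N$, where the $\mathsf e_j$ are coordinate vectors. Then $f(x)=(1+o(1))(x_0+\max_jx_j/\sqrt{\log N})_+$, so $\delta=O(1)$ and $f(Z)\Rightarrow(Z_0+\sqrt2)_+$. For Rademacher vectors $X_i$ with $\log N\gg n$, however, $f(S)\Rightarrow(Z_0)_+$.

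### 3.5 Proof of Theorem 3

Write $\langle u,v\rangle=u^\top Jv$ and $|u|=\langle u,u\rangle^{1/2}$. On $\bar C$ we have $|u|\asymp\|u\|$. Note that $C+M=C$.

*Step 1: localization.* Let $q$ be $\ell_{\rm de}$ or $Q$. By Lemma 2,
$$\sup\{\langle\alpha^\circ-\alpha_0,u\rangle:u\in C,\ |u|\le1\}=O_P(r).$$
Choose $A$ so that this supremum is at most $Ar/4$ with probability as close to one as desired. Lemma 2 gives $\varrho=O_P(r\eta)$ such that
$$|\nabla q(b)^\top u-\langle b-\alpha^\circ,u\rangle|\le\varrho|u|\qquad(u\in\bar C,\ b\in C,\ |b-\alpha_0|\le2Ar). \tag{8}$$
With probability tending to one, $\varrho<Ar/4$ and $u^\top\hat Ju>0$ on $\bar C\setminus\{0\}$. Then $q$ is convex along every ray from $\alpha_0$ in $C$. Integrating (8) shows that $q(\alpha_0+u)>q(\alpha_0)$ when $u\in C$ and $|u|=Ar$. So $q$ has minimizers $b_M,b_C$ over $M$ and $C$, and they lie within $Ar$ of $\alpha_0$.

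*Step 2: Wald and likelihood ratio statistics.* Let $b^\circ$ be the $J$-projection of $\alpha^\circ$ onto $M$, and put $a=\alpha^\circ-b^\circ$. Then
$$t:=\sup_{u\in C,\ |u|\le1}\langle a,u\rangle=f(\mu+S)/\sqrt n\le Ar/4 .$$
Apply (8) at $b_M$ with $u=b_M-b^\circ$. Since $\nabla q(b_M)^\top u=0$, we get $|b_M-b^\circ|\le\varrho$. Hence, in the range of (8),
$$|\nabla q(b_M+v)^\top u-\langle v-a,u\rangle|\le2\varrho|u|. \tag{9}$$
For $v\in C$, integration gives
$$\big|q(b_M+v)-q(b_M)-\tfrac12|v|^2+\langle a,v\rangle\big|\le2\varrho|v| .$$
Use this once with $v=b_C-b_M$, and once with $v$ of length $(t-2\varrho)_+$ in a direction attaining $t$. We obtain
$$(t-2\varrho)_+^2\le\mathcal T(q)/n\le(t+2\varrho)^2 .$$
By (3), $\sqrt{\mathcal T(q)}=f(\mu+S)+o_P(1)$.

*Step 3: score statistic.* Take $q=\ell_{\rm de}$ and $v=b_C-b_M\in C$. Optimality gives $\nabla q(b_C)^\top v=0$, and $\nabla q(b_C)^\top u\ge0$ for all $u\in C$. By (9), these imply $|v|\le t+2\varrho$ and $t\le|v|+2\varrho$. Lemma 2 then yields
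$$\sqrt{\frac{T_s}{n}}=\sup_{u\in\bar C\setminus\{0\}}\frac{\{u^\top(\hat U(b_C)-\hat U(b_M))\}_+}{(u^\top\hat Ju)^{1/2}}=(1+O_P(\eta))\big(|v|+O_P(r\eta)\big)=t+O_P(r\eta).$$
By (4), $f(\mu+S)=O_P(\sqrt\delta)$. Thus $T=F(\mu+S)+o_P(\sqrt\delta)$ for all three statistics. With (4), this proves the first two claims of (b).

*Step 4: anti-concentration.* For small $\varepsilon$, uniformly over cones,
$$\sup_{t\ge t_0}\mathbb P\big(|F(Z)-t|\le\varepsilon\sqrt\delta\big)\le c(t_0)\sqrt\varepsilon. \tag{10}$$
Indeed, $f(Z)$ is a mixture of $\chi_k$ laws, so its density on $(0,\infty)$ is bounded by an absolute constant. This proves the bound when $t\ge\delta/4$ or $\delta\le1/\varepsilon$. Otherwise use Chebyshev's inequality and the Poincaré bound $\operatorname{Var}F(Z)\le4\delta$. The first claim of (a) follows from (10) and the convergence in $d_L$.

*Step 5: the sign-flipped statistic.* Partial sums $\Sigma_j$ of i.i.d. vectors in a separable Banach space satisfy $\mathbb P(\|\Sigma_j\|>x)\le3\mathbb P(\|\Sigma_n\|>x/10)$ for $j\le n$ [15]. Let $\ell^e=n^{-1}\sum_ie_i\ell_i$ and $\bar e=n^{-1}\sum_ie_i$. Conditioning on the signs and splitting each sum by sign gives
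$$\nabla\ell^e(\beta^*)=O_*(r),\qquad\sup_{\|\beta-\beta^*\|\le Ar}\|\nabla^2\ell^e(\beta)-\bar eH^*\|_{**}=O_P(\eta).$$
As in Lemma 2,
$$U^e=V^\top\nabla\ell^e(\beta^*)+\bar eJ(\hat\alpha-\alpha^*)+O_*(r\eta).$$
The middle term is $O_*(r\eta)$, because $\bar e=O_P(n^{-1/2})$. Let $S^e=n^{-1/2}\sum_ie_iX_i$. Steps 1 and 2, with $\alpha_0=0$ and $\alpha^\circ=J^{-1/2}S^e/\sqrt n$, give $\sqrt{T^e}=f(S^e)+o_P(1)$.

*Step 6: critical values.* We use Hoeffding's device of two independent randomizations [11]. Let $\nu_n$ be the law of $(F(S^e)-\delta)/\sqrt\delta$ given the data, and let $\nu_n^0$ be the law of $(F(Z)-\delta)/\sqrt\delta$. By Gaussian concentration, the moment generating functions of the $\nu_n^0$ are uniformly bounded near zero. Pass to any subsequence along which $\nu_n^0\Rightarrow\nu^0$.

Apply (4), with $\mu=0$, to the vectors $e_iX_i$. Apply it also to $(e_iX_i,e_i'X_i)$ and the cone $K\times K$, where the $e_i'$ are further independent signs. These vectors are isotropic and obey the same moment bounds up to constants. The product cone has statistical dimension $2\delta$ and, in case (P), $2N$ generators. We obtain
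$$\mathbb E\nu_n\Rightarrow\nu^0,\qquad\mathbb E(\nu_n*\nu_n)\Rightarrow\nu^0*\nu^0 .$$
The random measures $\nu_n$ are therefore tight, and any distributional limit $\nu$ satisfies $\mathbb E\nu=\nu^0$ and $\mathbb E(\nu*\nu)=\nu^0*\nu^0$. Hence $\int e^{\lambda x}\nu(dx)$ has variance zero for all small $\lambda$, and $\nu=\nu^0$ almost surely.

So $d_L(\nu_n,\nu_n^0)\to0$ in probability along the full sequence. By Step 5, the same holds with $T^e$ in place of $F(S^e)$.

Fix $0<\gamma_1<\gamma<\gamma_2<\frac12$. Since $f(Z)$ dominates a standard normal variable, $c_{\gamma_2}\ge\Phi^{-1}(1-\gamma_2)^2>0$. Thus (10) gives $c_{\gamma_2}\le\hat c_\gamma\le c_{\gamma_1}$ with probability tending to one. Letting $\gamma_1,\gamma_2\to\gamma$ completes (a).

For the power bound, take $\gamma_1>\gamma'$. By (10), $c_{\gamma_1}+\varepsilon\sqrt\delta\le c_{\gamma'}$ for some fixed $\varepsilon>0$. The convergence in $d_L$ then completes (b). ∎

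## 4 Conclusion

For polyhedral constraints, the chi-bar-squared approximation holds under a condition on the statistical dimension and the number of generators, whatever the number of tested coordinates. In regular models the condition is $D+s\log p=o(\sqrt n)$, and the restriction on $D$ is exactly sharp for the orthant.

Two questions remain open. We have not determined the optimal dependence on $N$ when $\delta\ll N$. We also do not know whether a polynomial-time decorrelation step can reach the full range of Corollary 4.

## A Supplementary Material

We prove Proposition 1. The Hessian of $F$ at $x$ is determined by the face of $K$ that contains $\Pi x$. We show that, after slight Gaussian smoothing, adding one summand barely changes the law of this face. Constants here depend only on $\kappa$ and $A$.

Put $L=\log(eN/\delta)\ge1$. For a face $G$ of $K$, let $P_G$ be the projection onto its span, and let
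$$R_G=\{x:\Pi x\in\operatorname{relint}G\}=\operatorname{relint}G+(K^\circ\cap G^\perp),$$
where $K^\circ$ is the polar cone. The cells $R_G$ are convex and partition $\mathbb R^d$, and $\Pi=P_G$ on $R_G$. Let $G(x)$ be the face whose cell contains $x$, and put $k(x)=\dim G(x)$.

A face of dimension $j$ is determined by $j$ generators. So for $k\ge\delta$, at most $\sum_{j\le k}\binom Nj\le e^{kL}$ faces have dimension at most $k$. Recall that $f$ is sublinear and that $F$ is convex with $\nabla F=2\Pi$. Define
$$b_\sigma(x)=\sigma^{-2}\,\mathbb E\{F(x+2\sigma Z)-F(x)\}\le4\sqrt\delta f(x)/\sigma+4\delta. \tag{11}$$

**Lemma 7.** *There are absolute constants $c_0,c>0$ with the following properties.*

*(a) $\mathbb E\exp\{c_0k(x+\sigma Z)\}\le2\exp\{b_\sigma(x)\}$ for all $x$ and all $\sigma>0$.*

*(b) There is a symmetric set $\mathcal N$ of at most $e^{c\delta L}$ unit vectors such that $f(x)\le4\max_{u\in\mathcal N}u^\top x$ for all $x$. Equivalently, the unit ball of $K$ lies in $4\operatorname{conv}\mathcal N$.*

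*Proof.* (a) By homogeneity, take $\sigma=1$. Let
$$B(z)=F(x+z)-F(x)-2z^\top\Pi x\ge0,\qquad h(z)=\Pi(x+z)-\Pi x .$$
Then $B$ is convex, $\nabla B=2h$, and $h$ is 1-Lipschitz. From $0\le B(z-h(z))\le B(z)-\|h(z)\|_2^2$ we get $\|h\|_2^2\le B$, so $\sqrt B$ is 1-Lipschitz. Convexity gives $2z^\top h(z)\le B(2z)-B(z)$. For $0<\lambda\le1$, therefore,
$$\|z+\lambda h(z)\|_2^2\le\|z\|_2^2+\lambda B(2z).$$

The map $z\mapsto z+\lambda h(z)$ is strongly monotone, hence injective. It is piecewise affine with Jacobian $(1+\lambda)^{k(x+z)}$. Changing variables in the Gaussian integral gives
$$\mathbb E\big[(1+\lambda)^{k(x+Z)}e^{-\lambda B(2Z)/2}\big]\le1 .$$
Since $\mathbb EB(2Z)=b_1(x)$, Gaussian concentration for $\sqrt B$ gives $\mathbb Ee^{\lambda B(2Z)/2}\le4e^{\lambda b_1(x)}$ for a small absolute $\lambda$. Cauchy–Schwarz proves (a).

(b) If $f(x)>0$, rescale so that $f(x)=16\sqrt\delta$. By (a), (11) and Markov's inequality, some $z$ satisfies $f(\pm z)\le4\sqrt\delta$ and $k(x+z)\le c'\delta$, with $c'$ absolute. The unit vector $u=\Pi(x+z)/f(x+z)$ lies on a face of dimension at most $c'\delta$, and
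$$u^\top x=f(x+z)-u^\top z\ge f(x)-f(-z)-f(z)\ge f(x)/2 .$$
Take for $\mathcal N$ the union of symmetric $\frac12$-nets of the unit spheres in the spans of all such faces. ∎

Set
$$\Lambda=\delta L+\log n,\qquad\varepsilon=(\Lambda/\sqrt n)^{1/4},\qquad\tau_0=\varepsilon^4/\sqrt\delta,\qquad a=\varepsilon\sqrt\delta .$$
We may assume that $\varepsilon$ is below a small constant, since otherwise Proposition 1 is trivial. Note that $\tau_0\ge\sqrt{\Lambda/n}\ge n^{-1/2}$.

Let $\xi$ be either a copy of $X_1$ or a standard Gaussian vector $Z'$, independent of everything else. Let $x_j=\mu+n^{-1/2}\sum_{i\le j}X_i$. Lemma 7(b), a union bound and Bernstein's inequality give a constant $c_1$ such that, for all $j\le n$,
$$\mathbb Ee^{f(\pm\xi)/c_1}\le e^{c_1\Lambda},\qquad\mathbb P\big(f(x_j)>c_1\sqrt\Lambda\big)\le n^{-6},\qquad\mathbb EF(x_j)\lesssim\Lambda. \tag{12}$$

Our test functions are $\varphi=g\circ F$ with $g(u)=\int_0^uw$. Either $w\equiv1$, or
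$$w(u)=w_0\big((u-t)/a\big)\quad\text{for some }t\ge0,\qquad w_0(u)=(1-u_+^3)_+^3 .$$
In the second case we write $g=g_t$. In both cases $w$ is $C^2$, nonincreasing and log-concave, with values in $[0,1]$. Hence $w\circ F$ is log-concave.

**Lemma 8.** *Let $\sigma^2\in[\tau_0,5]$ and $f(x)\le c_1\sqrt\Lambda$. Put $Y=x+\sigma Z$, $b=1+b_\sigma(x)$ and $\rho=\tau_0\sigma^{-3/2}$. Then*
$$\Big|\mathbb E\varphi\Big(Y+\frac{X_1}{\sqrt n}\Big)-\mathbb E\varphi\Big(Y+\frac{Z'}{\sqrt n}\Big)\Big|\lesssim\frac\rho n\times\begin{cases}b&\text{if }w\equiv1,\\ \varepsilon^{-2}\{b+F(x)+\delta\}&\text{otherwise.}\end{cases}$$

*Proof.* Note that $\tau_0\lesssim\rho\le\tau_0^{1/4}\le2\varepsilon$. For $v\in[0,1]$, put
$$y=v\xi/\sqrt n,\qquad Y_v=Y+y,\qquad U_G=\|P_G\xi\|_2^2,\qquad\zeta_v=\xi^\top\Pi Y_v .$$
A line meets each cell in an interval. So, apart from finitely many $v$,
$$\frac{d}{dv}F(Y_v)=\frac{2\zeta_v}{\sqrt n},\qquad\frac{d\zeta_v}{dv}=\frac{U_{G(Y_v)}}{\sqrt n}.$$
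Taylor's formula and $\mathbb E\xi=0$ give
$$\mathbb E\varphi(Y_1)-\mathbb E\varphi(Y)=\frac1n\int_0^1(1-v)\{2I_1(v)+4I_2(v)\}\,dv,$$
where
$$I_1(v)=\mathbb E\big[w(F(Y_v))\,U_{G(Y_v)}\big],\qquad I_2(v)=\mathbb E\big[w'(F(Y_v))\,\zeta_v^2\big].$$
The values $I_1(0)$ and $I_2(0)$ depend on $\xi$ only through its covariance. It suffices to bound $I_j(v)-I_j(0)$ for $j=1,2$.

*Step 1: a tangent bound.* Let $p_G(y)=\mathbb E_Z[w(F(Y+y))\mathbf 1\{Y+y\in R_G\}]$, and discard faces for which this vanishes identically. By Prékopa's theorem [19], $p_G$ is log-concave. With $m_G=\nabla\log p_G(0)$,
$$p_G(y)\le p_G(0)e^{m_G^\top y},\qquad\sigma^2\|m_G\|_2^2\le2\log\frac1{p_G(0)}. \tag{13}$$
For the second bound, note that $m=\sigma m_G$ is the mean of $Z$ under a law whose Gaussian density ratio is at most $1/p_G(0)$. Jensen's inequality then gives $e^{\|m\|_2^2}\le e^{\|m\|_2^2/2}/p_G(0)$.

*Step 2: negligible faces.* Let $k_*=c_2\Lambda/\sigma$ with $c_2$ large, and let $h=k_*L$. Since $L\le\Lambda/\delta$, we have $\sqrt h/(\sigma\sqrt n)\le\sqrt{c_2}\,\rho$. Call $G$ *regular* if $\dim G\le k_*$ and $p_G(0)\ge e^{-3h}$. We claim that, for every $v$,
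$$\mathbb E\sum_{G\text{ not regular}}p_G(y)(1+U_G)^3\lesssim n^{-3}.$$

First consider faces of dimension above $k_*$. Apply Lemma 7(a) at $x+y$, conditionally on $\xi$. In (11), the coefficient of $f(\xi)$ is at most $4\sqrt{\delta/(n\tau_0)}\le4\varepsilon^2$. So (12) gives $\mathbb Ee^{c_0k(Y_v)}\le e^{c\Lambda/\sigma}$, with $c$ independent of $c_2$. Thus $\mathbb P(k(Y_v)=j)\le e^{-c_0j/2}$ for $j>k_*$.

A net argument gives $\mathbb E\max_{\dim G=j}(1+U_G)^6\lesssim(jL)^{12}$. By Cauchy–Schwarz, these faces contribute at most a constant times $\sum_{j>k_*}(jL)^6e^{-c_0j/4}$. This is $O(n^{-3})$, because $L\le n$ and $k_*\ge c_2\log n/\sqrt5$.

Next let $\dim G\le k_*$ and $p_G(0)=e^{-q}$ with $q>3h$. Put $\vartheta=3h/q<1$. By (13),
$$p_G(y)\le p_G(y)^\vartheta\le e^{-3h}e^{\vartheta m_G^\top y},\qquad\frac{\vartheta\|m_G\|_2}{\sqrt n}\le\frac{\sqrt{6h}}{\sigma\sqrt n}\lesssim\rho .$$
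Every fixed $L^j$ norm of $U_G$ is $O(\dim G)$, by Minkowski's inequality. Since $\rho$ is small and $\xi$ is sub-exponential, each such face contributes $O(e^{-3h}k_*^3)$. There are at most $e^h$ of them, and $h\ge k_*$. This proves the claim.

*Step 3: moments along the path.* For regular $G$, (13) gives $\|m_G\|_2/\sqrt n\lesssim\rho$. Hence, for $j\le3$,
$$\mathbb E\big[e^{m_G^\top y}U_G^j\big]\lesssim(\dim G)^j,\qquad\mathbb E\big[|e^{m_G^\top y}-1|\,U_G\big]\lesssim\rho\dim G,\qquad\mathbb Ee^{m_G^\top y}-1\lesssim\rho^2 .$$
The last bound uses $\mathbb E\xi=0$. Lemma 7(a) gives $\mathbb Ek(Y)^3\lesssim b^3$. Applying (13), Step 2 and the first bound with $w\equiv1$, we get $\mathbb EU_{G(Y_v)}^3\lesssim b^3$.

By (11), $b\lesssim\sqrt{\delta\Lambda}/\sigma\le\sqrt{n\delta}$. Therefore
$$\|\zeta_v\|_{L^3}\lesssim\|f(Y)\|_{L^3}+b/\sqrt n\lesssim\nu:=f(x)+\sqrt\delta\lesssim\sqrt\Lambda .$$
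Differentiating $I_2$ along the path gives
$$|I_2(v)-I_2(0)|\lesssim\frac1{\sqrt n}\Big(\frac{\nu^3}{a^2}+\frac{\nu b}a\Big)\lesssim\varepsilon^{-2}\rho\,(\nu^2+b).$$
A second-order expansion of $w\circ F$, whose linear term has mean zero, gives
$$\Omega:=\big|\mathbb Ew(F(Y_v))-\mathbb Ew(F(Y))\big|\lesssim\frac1n\Big(\frac ba+\frac{\nu^2}{a^2}\Big)\lesssim\frac{\Lambda}{\varepsilon^2n\sigma}\lesssim\frac{\rho^2}{\varepsilon^2}.$$
If $w\equiv1$, both $I_2$ and $\Omega$ vanish.

*Step 4: the tangent bound is nearly an equality.* For regular $G$, let $\Delta_G=p_G(0)e^{m_G^\top y}-p_G(y)\ge0$. Summed over all faces, $\mathbb Ep_G(y)$ equals $\mathbb Ew(F(Y_v))$. Steps 2 and 3 therefore give
$$\mathbb E\sum_{G\text{ regular}}\Delta_G\lesssim\rho^2+\Omega+n^{-3}. \tag{14}$$
Since $\Delta_G\le p_G(0)e^{m_G^\top y}$, we also have $\mathbb E\sum_G\Delta_GU_G^2\lesssim\mathbb Ek(Y)^2\lesssim b^2$.

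Now $I_1(v)=\mathbb E\sum_Gp_G(y)U_G$. On regular faces, write
$$p_G(y)-p_G(0)=p_G(0)(e^{m_G^\top y}-1)-\Delta_G .$$
Steps 2 and 3 and Cauchy–Schwarz yield
$$|I_1(v)-I_1(0)|\lesssim\rho b+(\rho^2+\Omega)^{1/2}b .$$
Combining this with the bounds on $I_2$ and $\Omega$ proves the lemma. ∎

**Proof of Proposition 1.** We run Lindeberg's replacement twice. The first run shows that the average of $b$ is of order $\delta$, which is much better than (11) for small $\sigma$.

Let $\phi(v)=\mathbb EF(\mu+\sqrt vZ)$. Sublinearity of $f$ gives, for $v,v'\in[1,5]$,
$$\phi(v)\lesssim\delta,\qquad\mathbb E\big|F(\mu+\sqrt{v'}Z)-F(\mu+\sqrt vZ)\big|\lesssim\delta|v'-v|. \tag{15}$$
Call $(j,\tau)$ *admissible* if $0\le j\le n$, $\tau\ge\tau_0$ and $1\le j/n+\tau\le5$. Define the finite quantity
$$\Gamma=\sup_{(j,\tau)\text{ admissible}}\big|\mathbb EF(x_j+\sqrt\tau Z)-\phi(j/n+\tau)\big| .$$
We claim that, for admissible pairs,
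$$\mathbb EF(x_j)\lesssim\delta+\Gamma,\qquad\mathbb Eb_{\sqrt\tau}(x_j)\lesssim\delta+\Gamma/\tau. \tag{16}$$
The first bound is Jensen's inequality. For $\tau>1$, the second follows from the first and (11). For $\tau\le1$, convexity gives
$$\tau b_{\sqrt\tau}(x)\le2\,\mathbb E\{F(x+2\sqrt\tau Z)-F(x+\sqrt\tau Z)\}.$$
The pair $(j,4\tau)$ is admissible, so (15) proves (16).

*First run.* Fix an admissible $(j,\tau)$, and replace $X_j,\dots,X_1$ in turn by Gaussian vectors. The replacement of $X_i$ has center $x_{i-1}$ and Gaussian variance $\tau_i=\tau+(j-i)/n$. The pair $(i-1,\tau_i+1/n)$ is admissible. The function $\tau\mapsto\tau b_{\sqrt\tau}(x)$ is nondecreasing and $1/n\le\tau_i$. So (16) also holds at $(i-1,\tau_i)$.

Lemma 8 applies when $f(x_{i-1})\le c_1\sqrt\Lambda$. For any $x$, its left side is $O(f(x)+\sqrt\delta)$, because $g$ is 1-Lipschitz and $\|f(\pm\xi)\|_{L^2}\lesssim\Lambda\le\sqrt n$. By (12), the remaining event contributes $O(n^{-2})$ per replacement, which is negligible. With $w\equiv1$, the total error is at most a constant times
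$$\frac1n\sum_{i\le j}\tau_0\tau_i^{-3/4}\Big(\delta+\frac\Gamma{\tau_i}\Big)\lesssim\tau_0\delta+\tau_0^{1/4}\Gamma .$$
Take the supremum over admissible pairs. Since $\tau_0$ is small, we get $\Gamma\lesssim\tau_0\delta$. Both expectations in (16) are therefore $O(\delta)$.

*Second run.* Repeat the replacement at $(n,\tau_0)$ with $g=g_t$. This gives
$$\big|\mathbb Eg_t(F(x_n+\sqrt{\tau_0}Z))-\mathbb Eg_t(F(\mu+\sqrt{1+\tau_0}\,Z))\big|\lesssim\varepsilon^{-2}\tau_0\delta .$$

*Removing the smoothing.* The variable $F(x+\sqrt{\tau_0}Z)-F(x)-2\sqrt{\tau_0}Z^\top\Pi x$ is nonnegative, with mean at most $\tau_0b_{\sqrt{\tau_0}}(x)$. By (16),
$$\mathbb E|F(x_n+\sqrt{\tau_0}Z)-F(x_n)|\lesssim\tau_0\delta+\sqrt{\tau_0\delta}.$$
Recall that $x_n=\mu+S$ and $\tau_0\delta=\varepsilon^4\sqrt\delta$. Using (15) on the Gaussian side, we obtain
$$\sup_{t\ge0}\big|\mathbb Eg_t(F(\mu+S))-\mathbb Eg_t(F(\mu+Z))\big|\lesssim\varepsilon^2\sqrt\delta=\varepsilon a .$$

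The function $(g_{t+a}-g_t)/a$ is nondecreasing, vanishes on $[0,t]$, and equals one on $[t+2a,\infty)$. Hence, for $t\ge0$,
$$\mathbb P\big(F(\mu+S)>t+2\varepsilon\sqrt\delta\big)\le\mathbb P\big(F(\mu+Z)>t\big)+O(\varepsilon),$$
and the same holds with $S$ and $Z$ exchanged. Both inequalities are trivial for $t<0$. The Lévy distance is therefore $O(\varepsilon)$. ∎
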